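\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\MM}{\boldsymbol{M}}
\newcommand{\NN}{\boldsymbol{N}}
\newcommand{\PP}{\boldsymbol{P}}
\newcommand{\RR}{\boldsymbol{R}}
\newcommand{\aaa}{\boldsymbol{a}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\eeta}{\boldsymbol{\eta}}
\newcommand{\eeps}{\boldsymbol{\epsilon}}
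\newcommand{\mmu}{\boldsymbol{\mu}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\title{Online Balanced Experimental Design by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the Balancing Walk Design of Arbour, Dimmery, Mai and Rao, which assigns treatments online while keeping covariates balanced.
Their main theorem gives sub-Gaussian and sub-exponential bounds on the imbalance, relative to the span of the covariates, and bounds the probability that the algorithm fails.
We give a short, self-contained proof of all three parts, for the same algorithm and with the same constants.
The imbalance is a fixed linear image of the algorithm's centered coin flips, and completing one square bounds the norm of that linear map.
What remains is a calculation about a single coin.
The proof needs no Loewner-order inequality and no induction hypothesis about a random vector.
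The same square also gives a bound on accidental bias without the logarithmic factor of the original analysis.
\end{abstract}

\section{Introduction}

A randomized experiment is more precise when its treatment groups have similar covariates.
When subjects arrive one at a time, this balance has to be built without knowing who will come next.
The Balancing Walk Design of \citet{arbour2022} does so in linear time.
It keeps a signed sum $\ww_i$ of the first $i$ covariate vectors, and tilts each new coin so as to pull this sum toward zero.
Its statistical guarantees all rest on one theorem about $\ww_i$, which is the subject of this paper.

That theorem meets three needs.
First, it shows that $\ww_i$ is sub-Gaussian relative to the projection onto the span of the covariates, which is what links the design to ridge regression.
Second, it gives a sub-exponential bound that does not deteriorate as the treatment probability $q$ tends to zero.
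Third, it shows that the tilt is unlikely ever to leave its permitted range.
The original proof establishes a Loewner-order inequality for rank-one updates of a projection, uses it in two inductions on the law of $\ww_i$, and then applies a tail bound to each.

Our proof instead separates the geometry from the probability.
We regard the centered coin flips $\epsilon_1,\dots,\epsilon_i$ as free real inputs.
The walk is then a linear function of its inputs, and completing a square gives
\[
\gamma\|\ww_i\|^2\le \epsilon_1^2+\dots+\epsilon_i^2,
\]
where $\gamma$ is the strength of the tilt.
On an actual run this says little, since the right side grows with $i$.
But it holds for \emph{every} input, so it bounds the operator norm of the linear map by $\gamma^{-1/2}$, uniformly in $i$.
Each linear functional of $\ww_i$ is therefore a weighted sum of centered coins with small, nonrandom weights.
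All three parts of the theorem can be read off from this sum.

Section~\ref{sec:related} reviews earlier proofs and the sources of our ingredients.
Section~\ref{sec:problem} sets up the problem.
Section~\ref{sec:method} states the algorithm, the theorem and two by-products.
The whole proof of the theorem is in Appendix~\ref{app:main}.

\section{Related Work}
\label{sec:related}

Walks of this kind have been analyzed in two ways.
\citet{alweiss2021}, who introduced the self-balancing walk for $q=1/2$, compare it with a Gaussian through mean-preserving spreads, and control the covariance of that Gaussian by a matrix recursion.
\citet{dwivedi2024} replace the comparison with an induction on the moment generating function.
An exposition of the walk is given by \citet[Section 10.1]{bansal2026}.
For $q=1/2$, and with the identity in place of the projection, the induction is already short.
The length of the proof in \citet{arbour2022} comes from carrying the projection and the sub-exponential range through it (their Proposition~8 and Lemma~8).
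We know of no other proof of their full theorem.
We share with these works the splitting of a step into linear drift and centered noise.
Our operator norm bound is equivalent to the covariance bound of \citet[Corollary 2.10]{alweiss2021}, but we obtain it from a scalar inequality and apply it to the walk itself.

That scalar inequality comes from adaptive filtering.
Recursion~\eqref{eq:rec} below is the least-mean-squares algorithm with step size $\gamma$ and responses $\epsilon_j/\gamma$.
Pathwise energy inequalities are the standard tool in its worst-case analysis \citep{hassibi1996,cesabianchi1996}.
Writing the error of a rounding scheme with linear feedback as a fixed linear image of the rounding noise is familiar in quantization \citep[e.g.][]{chee2023}.
The estimates for one coin are those of \citet{hoeffding1963} and \citet{bennett1962}, and we combine them as in \citet{azuma1967}.
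Projecting the test vector onto the span of the inputs is also a standard step \citep[e.g.][]{adenali2026}.
Our contribution is to see that the energy inequality can replace the matrix and induction arguments for this design.
We prove every ingredient that we use.

Other algorithms for online balancing include the Gaussian fixed point walk of \citet{liu2022}.
The optimal discrepancy for $\pm1$ signs was attained by \citet{kulkarni2024}, and in linear time by \citet{adenali2026}.
These results concern different processes and do not yield the theorem considered here.
The passage from vector balancing to error bounds for experiments is due to \citet{harshaw2024}.

\section{Background and Problem Setting}
\label{sec:problem}

Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural.
Units $i=1,\dots,n$ arrive in order with covariates $\xx_i\in\mathbb{R}^d$, where $\|\xx_i\|\le1$.
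These are the rows of $\XX\in\mathbb{R}^{n\times d}$.
On arrival, unit $i$ is given treatment ($z_i=1$) or control ($z_i=-1$), with a target treatment probability $q\in(0,1)$.
It has fixed potential outcomes $y_i(1)$ and $y_i(-1)$, of which $y_i(z_i)$ is observed.
The sample average treatment effect and its estimator are
\[
\tau=\frac1n\sum_{i=1}^n\bigl(y_i(1)-y_i(-1)\bigr),
\qquad
\hat\tau=\frac1n\sum_{i:\,z_i=1}\frac{y_i(1)}{q}-\frac1n\sum_{i:\,z_i=-1}\frac{y_i(-1)}{1-q}.
\]

\begin{assumption}[Oblivious Adversary]
\label{as:oblivious}
The sequence $\xx_1,\dots,\xx_n$ is fixed before any coin is tossed.
\end{assumption}

\citet{arbour2022} phrase this as independence of $\xx_i$ and $\ww_{i-1}$ given the earlier covariates.
Under that condition, the laws of $\ww_{i-1}$ and of $\ww_i$ given $\xx_1,\dots,\xx_i$ are, step by step, the same as for a fixed sequence.
Theorem~\ref{thm:main} involves only these laws and a union bound, so it holds in their formulation too.

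\section{Online Assignment of Treatments}
\label{sec:method}

Algorithm~\ref{alg:main} is the design of \citet{arbour2022}.
The weight $\eta_i=2(1-q)$ means treatment and $\eta_i=-2q$ means control.
In the first branch the walk moves but the unit receives no assignment, which counts as a failure.
We find it convenient to call the coefficient of that move $\eta_i$ as well.

\begin{algorithm}[ht]
\caption{The Balancing Walk Design \citep{arbour2022}.}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} $\xx_1,\dots,\xx_n$ and $q,\delta\in(0,1)$
\STATE $c\gets\min(1/q,\,9.3)\log(2n/\delta)$, \quad $\ww_0\gets0$
\FOR{$i=1,\dots,n$}
\STATE $s_i\gets\ww_{i-1}^\top\xx_i$
\IF{$|s_i|>c$}
\STATE $\eta_i\gets-2qs_i/c$
\ELSE
\STATE $\eta_i\gets2(1-q)$ with probability $q(1-s_i/c)$, and $\eta_i\gets-2q$ otherwise
\ENDIF
\STATE $\ww_i\gets\ww_{i-1}+\eta_i\xx_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

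We make explicit two conditions on which the original proof also relies.

\begin{assumption}[Admissible Parameters]
\label{as:parameters}
The probabilities used by Algorithm~\ref{alg:main} are at most one, and $c\ge2q$.
\end{assumption}

Both are automatic when $q\le1/2$, since then $q(1-s_i/c)\le2q\le1<2\log2\le c$.
One can always arrange $q\le1/2$ by exchanging the two groups.
For larger $q$ neither condition can be dropped.
Without the first, the algorithm is undefined.
Without the second, the theorem can be false: for $n=d=1$, $\xx_1=1$, $q=3/4$ and $\delta=0.9$, we have $\Var(\ww_1)=0.75$ while $c/2q<0.71$.

\medskip
\noindent{\bf Notation:}
We write $\PP_i$ for the orthogonal projection onto the span of $\xx_1,\dots,\xx_i$.
The constants are $A=0.5803$, $B=0.4310$ and $\alpha=2/B$.
We put $\gamma=2q/c\in(0,1]$ and $\epsilon_j=\eta_j+\gamma s_j$, so that in both branches
\begin{equation}
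\label{eq:rec}
s_j=\ww_{j-1}^\top\xx_j,\qquad
\eta_j=\epsilon_j-\gamma s_j,\qquad
\ww_j=\ww_{j-1}+\eta_j\xx_j.
\end{equation}

\begin{definition}[Sub-Gaussian]
For $\PP\succeq0$, call a centered random vector $\ww$ $(\sigma,\PP)$ sub-Gaussian when
$\E\exp(\ww^\top\uu)\le\exp(\sigma^2\uu^\top\PP\uu/2)$ for every vector $\uu$.
\end{definition}

\begin{definition}[Sub-exponential]
Call it $(\nu,\alpha,\PP)$ sub-exponential when
$\E\exp(\ww^\top\uu)\le\exp(\nu^2\uu^\top\PP\uu/2)$ for every $\uu$ with $\sqrt{\uu^\top\PP\uu}\le1/\alpha$.
\end{definition}

These are the definitions of \citet{arbour2022}, with their scalar $\lambda$ absorbed into $\uu$.

\begin{theorem}[Main; Theorem 1 of \citealp{arbour2022}]
\label{thm:main}
Under Assumptions~\ref{as:oblivious} and~\ref{as:parameters}, every iterate $\ww_i$ of Algorithm~\ref{alg:main} has mean zero, and the following hold.
\begin{enumerate}
\item Each $\ww_i$ is $\bigl(\sqrt{c/2q},\PP_i\bigr)$ sub-Gaussian.
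\item Each $\ww_i$ is $\bigl(\sqrt{8Ac},\alpha,\PP_i\bigr)$ sub-exponential.
\item Each of the events $\{\max_i|\ww_i^\top\xx_i|\le c\}$ and $\{\max_i|\ww_{i-1}^\top\xx_i|\le c\}$ has probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first event in part 3 is the one in the original statement.
The second is the one treated in the original proof, and says that every unit is assigned.
We denote it by $G$.
\end{remark}

\subsection{Robustness}

The square that proves Theorem~\ref{thm:main} leaves a spare term, which controls the vector of weights $\eeta=(\eta_1,\dots,\eta_n)^\top$.
For the rest of this section suppose that $\gamma<1$, as is the case whenever $q\le1/2$, and set
\[
\RR=\bigl((1-\gamma)\II+\gamma\XX\XX^\top\bigr)^{-1},\qquad \kappa=\min(1,8q).
\]

\begin{proposition}[Treatment Covariance]
\label{prop:cov}
The vector $\eeta$ has mean zero and is $(1,\RR)$ sub-Gaussian. Moreover,
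\[
\Cov(\eeta)\preceq\kappa\RR\preceq\frac{\kappa}{1-\gamma}\II.
\]
\end{proposition}

The top eigenvalue of this covariance measures accidental bias \citep{efron1971}.
\citet{arbour2022} bound it by $O(\log(2n/\delta)/\phi)$, after augmenting the covariates with a robustness parameter $\phi$.
Proposition~\ref{prop:cov} needs no augmentation.
At $q=1/2$ it gives $1+O(1/\log(2n/\delta))$, against exactly $1$ for independent coins.

\subsection{Error bounds}

Let $\mmu\in\mathbb{R}^n$ have entries $\mu_i=\frac{y_i(1)}{4q}+\frac{y_i(-1)}{4(1-q)}$.

\begin{proposition}[Ridge Bound]
\label{prop:ridge}
The estimator $\hat\tau$, which is defined on $G$, satisfies
\[
\E\bigl[(\hat\tau-\tau)^2\,\mathbf{1}_G\bigr]\le\frac{4\kappa L}{n},
\qquad\text{where}\quad
L=\min_{\bbeta\in\mathbb{R}^d}\left[\frac{\|\mmu-\XX\bbeta\|^2}{(1-\gamma)n}+\frac{\|\bbeta\|^2}{\gamma n}\right].
\]
\end{proposition}

In Proposition~7 of \citet{arbour2022}, a factor of order $\log(2n/\delta)$ multiplies both the residual and the penalty.
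Here it enters only the penalty, through $\kappa/\gamma\le4c$.

\section{Conclusion}

The Balancing Walk Design is a fixed linear filter driven by centered coin flips.
One square bounds the gain of the filter, and concentration then reduces to the behavior of a single coin.
This recovers the main theorem of \citet{arbour2022} with its constants, and shows that the design is more robust than its first analysis suggested.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The first lemma involves no randomness.

\begin{lemma}[Energy]
\label{lem:energy}
Fix $i$, and run \eqref{eq:rec} from $\ww_0=0$ on an arbitrary input $\eeps\in\mathbb{R}^i$. Then
\begin{equation}
\label{eq:energy}
\gamma\|\ww_i\|^2+(1-\gamma)\sum_{j\le i}\eta_j^2\le\|\eeps\|^2.
\end{equation}
Moreover, $\ww_i=\MM\eeps$ for a matrix $\MM$ that depends only on $\gamma$ and the covariates.
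Its operator norm is at most $\gamma^{-1/2}$, and its columns have norm at most $1$.
\end{lemma}

\begin{proof}
Since $\|\xx_j\|\le1$, we have $\|\ww_j\|^2-\|\ww_{j-1}\|^2\le2\eta_js_j+\eta_j^2$. Hence
\begin{equation}
\label{eq:square}
\gamma\bigl(\|\ww_j\|^2-\|\ww_{j-1}\|^2\bigr)+(1-\gamma)\eta_j^2
\;\le\;\eta_j^2+2\gamma\eta_js_j
\;\le\;(\eta_j+\gamma s_j)^2=\epsilon_j^2.
\end{equation}
Summing over $j$ gives \eqref{eq:energy}.
Recursion \eqref{eq:rec} is linear in $\eeps$, which defines $\MM$, and \eqref{eq:energy} bounds its operator norm.
Column $j$ of $\MM$ is the output on the $j$th basis vector.
On that input $\ww_j=\xx_j$ and all later inputs vanish, so by \eqref{eq:square} the norm never increases afterwards.
\end{proof}

\begin{lemma}[One Coin]
\label{lem:coin}
Condition on the first $j-1$ steps of Algorithm~\ref{alg:main}.
Then $\epsilon_j$ has mean zero, and $K(t)=\log\E\, e^{t\epsilon_j}$ satisfies
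\[
K(t)\le t^2/2\quad\text{for all }t,
\qquad\qquad
K(t)\le8Aq\,t^2\quad\text{for }|t|\le B/2=1/\alpha.
\]
\end{lemma}

\begin{proof}
We have $\epsilon_j=2(\xi-p)$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $p\le2q$.
Indeed, in the first branch take $p=0$.
In the second take $p=q(1-s_j/c)$, so that $\eta_j=2(\xi-q)$ and $\gamma s_j=2(q-p)$.
Thus $K(t)=\log(1-p+pe^{2t})-2pt$ and $K(0)=K'(0)=0$.
With $r=pe^{2t}/(1-p+pe^{2t})\le pe^{2|t|}$,
\[
K''(t)=4r(1-r)\le\min\bigl(1,\;8qe^{2|t|}\bigr).
\]
Integrating twice gives $K(t)\le t^2/2$ and $K(t)\le2q(e^{2|t|}-1-2|t|)$.
Finally, $(e^y-1-y)/y^2=\sum_{k\ge0}y^k/(k+2)!$ increases for $y>0$, and equals $0.58029\ldots<A$ at $y=B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$ and $\uu$, and put $\vv=\PP_i\uu$, so that $\|\vv\|^2=\uu^\top\PP_i\uu$.
Since $\ww_i$ lies in the span of $\xx_1,\dots,\xx_i$, we have $\ww_i^\top\uu=\ww_i^\top\vv$.
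By Lemma~\ref{lem:energy}, the nonrandom vector $\aaa=\MM^\top\vv$ satisfies
\[
\ww_i^\top\uu=\sum_{j\le i}a_j\epsilon_j,
\qquad
\|\aaa\|^2\le\frac{c}{2q}\|\vv\|^2,
\qquad
\max_j|a_j|\le\|\vv\|.
\]
The sum has mean zero by Lemma~\ref{lem:coin}.
Integrating out $\epsilon_i,\epsilon_{i-1},\dots,\epsilon_1$ in turn, using that lemma at $t=a_j$, gives
\begin{align}
\log\E\, e^{\ww_i^\top\uu}&\le\tfrac12\|\aaa\|^2\le\frac{c}{4q}\|\vv\|^2
&&\text{always},\label{eq:gauss}\\
\log\E\, e^{\ww_i^\top\uu}&\le8Aq\|\aaa\|^2\le4Ac\|\vv\|^2
&&\text{if }\|\vv\|\le1/\alpha.\label{eq:exp}
\end{align}
These are parts 1 and 2.

For part 3, write $c=m\ell$ with $m=\min(1/q,9.3)$ and $\ell=\log(2n/\delta)$.
Take $\uu=\pm2\xx/m$ for a fixed $\xx$ with $\|\xx\|\le1$, so that $\|\vv\|\le2/m$.
Then $\log\E\, e^{\ww_i^\top\uu}\le\ell$.
For $m=1/q$ this follows from \eqref{eq:gauss}.
For $m=9.3$ it follows from \eqref{eq:exp}, because $2/9.3<B/2$ and $16A<9.3$.
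By Markov's inequality,
\[
\Pr(\pm\ww_i^\top\xx>c)=\Pr(\ww_i^\top\uu>2\ell)\le e^{-\ell}=\frac{\delta}{2n}.
\]
Take a union bound over the two signs and the $n$ pairs $(\ww_i,\xx_i)$ for the first event, or the $n$ pairs $(\ww_{i-1},\xx_i)$ for the second.
\end{proof}

\subsection{Other Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
By linearity of \eqref{eq:rec}, $\eeta=\NN\eeps$ for a nonrandom matrix $\NN$.
Since $\ww_n=\XX^\top\eeta$, inequality \eqref{eq:energy} with $i=n$ says that $\RR^{-1/2}\NN$ has operator norm at most $1$.
So does its transpose.
Hence for every $\uu\in\mathbb{R}^n$, the vector $\aaa=\NN^\top\uu$ satisfies $\eeta^\top\uu=\aaa^\top\eeps$ and $\|\aaa\|^2\le\uu^\top\RR\uu$.
The mean and the sub-Gaussian bound follow from Lemma~\ref{lem:coin} as in \eqref{eq:gauss}.
The $\epsilon_j$ are martingale differences with conditional variances $K''(0)\le\kappa$, so $\Var(\eeta^\top\uu)\le\kappa\|\aaa\|^2\le\kappa\,\uu^\top\RR\uu$.
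The last inequality of the proposition holds because $\RR^{-1}\succeq(1-\gamma)\II$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
We follow \citet{harshaw2024}.
On $G$, the indicator that unit $i$ is treated equals $q+\eta_i/2$.
Substituting this into $\hat\tau$ gives $\hat\tau-\tau=\frac2n\eeta^\top\mmu$.
By Proposition~\ref{prop:cov},
\[
\E\bigl[(\hat\tau-\tau)^2\,\mathbf{1}_G\bigr]\le\frac{4}{n^2}\E\bigl[(\eeta^\top\mmu)^2\bigr]\le\frac{4\kappa}{n^2}\,\mmu^\top\RR\mmu.
\]
Let $\bbeta$ attain the minimum in $L$, and let $\vv=\RR\mmu$. By Cauchy--Schwarz,
\[
\mmu^\top\RR\mmu=(\mmu-\XX\bbeta)^\top\vv+\bbeta^\top\XX^\top\vv
\le\sqrt{nL}\,\sqrt{(1-\gamma)\|\vv\|^2+\gamma\|\XX^\top\vv\|^2}
=\sqrt{nL}\,\sqrt{\mmu^\top\RR\mmu}.
\]
Thus $\mmu^\top\RR\mmu\le nL$.
\end{proof}

\end{document}
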